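# Gradient Noise Stabilizes AdaDelta: Sharp Hyperparameter Bounds for the Mini-Batch Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bock and Weiß showed that AdaDelta in batch mode converges locally if the learning rate $\alpha$ times the largest Hessian eigenvalue is below $2$. Neither the regularizer $\epsilon$ nor the decay rate $\beta$ enters this bound. We ask what becomes of it when the gradients are noisy, and find that it grows. If the noise has variance at least $\sigma^2$ in each coordinate, then AdaDelta is stable on every $L$-smooth objective that is bounded below, provided that $\alpha L<2\sqrt{1+2\beta(1-\beta^2)\sigma^2/\epsilon^2}$. This bound is sharp for all $\beta$, $\epsilon$ and $\sigma$, already among strongly convex quadratics. For diagonal Hessians we determine a second, larger threshold, above which the expected kind of failure, an exponential blow-up, is replaced by linear growth of the loss at an explicit rate. In particular, a larger batch size can make a stable AdaDelta diverge.

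## I. Introduction

A neural network is trained by minimizing an average $f(w)$ of losses over the weights $w\in\mathbb R^n$. In batch mode the optimizer receives $\nabla f(w_t)$. In mini-batch mode it receives
$$g_t=\nabla f(w_t)+\xi_t$$
with a sampling error $\xi_t$.

Bock and Weiß [1] derived hyperparameter bounds for the local convergence of several adaptive optimizers in batch mode. For AdaDelta [2] their bound is $\alpha\mu_{\max}<2$, where $\mu_{\max}$ is the largest eigenvalue of the Hessian. They point out that $\epsilon$ is absent from it. With Zeiler's choice $\alpha=1$, their experiments fail on a parabola of curvature $2.1$ for every tested setting. They leave open how the batch system is related to the incremental one.

Yet Zeiler trained networks on mini-batches with $\alpha=1$, without any attention to the curvature. This suggests the question: *can gradient noise stabilize AdaDelta beyond its batch bound, and exactly how far?*

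We give two sharp answers. For arbitrary smooth objectives, convex or not, the bound is
$$\alpha L<2\sqrt{1+2\beta(1-\beta^2)\,\frac{\sigma^2}{\epsilon^2}}.\tag{1}$$
For a parabola of curvature $\mu$, and hence coordinatewise for diagonal Hessians, it is
$$\alpha\mu<2\sqrt{1+\frac{4\beta(1+\beta)}{1+2\beta}\,\frac{\sigma^2}{\epsilon^2}}.\tag{2}$$
Both reduce to the bound of [1] at $\sigma=0$.

Section II introduces the quantity on which the analysis rests. Section III proves stability under (1). Section IV proves that (2) is the exact scalar threshold and that (1) cannot be improved. Section V evaluates the bounds and Section VI discusses their scope. The lemmas are proved in the appendix.

## II. Stability Analysis under Noise

### A. Notation

Products, quotients and powers of vectors are taken componentwise. A prime marks the value after one step, and $N_{t,i}$ is coordinate $i$ of $N_t$. We write
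$$\gamma=1-\beta,\qquad \Gamma=2\beta(1-\beta^2),\qquad \bar g_t=\nabla f(w_t).$$
The positive constants $c,C$ do not depend on the state and may change from line to line. The Hardy space $\mathcal H^2$ consists of the power series $F(z)$ with square summable coefficients. Its squared norm $\|F\|^2$ is the mean of $|F|^2$ over the unit circle.

### B. Related Work

We use AdaDelta in the form given in [1]. Zeiler's constant is our $\epsilon^2$.

> **Algorithm 1 (AdaDelta).** Let $\alpha,\epsilon>0$ and $\beta\in(0,1)$. Start from $w_0$ and $m_0,v_0\ge0$, usually $m_0=v_0=0$. For $t=0,1,\dots$ set
> 1. $v_{t+1}=\beta v_t+(1-\beta)g_t^2$
> 2. $u_t=\eta_tg_t$ with $\eta_t=\sqrt{(m_t+\epsilon^2)/(v_{t+1}+\epsilon^2)}$
> 3. $m_{t+1}=\beta m_t+(1-\beta)u_t^2$
> 4. $w_{t+1}=w_t-\alpha u_t$

The closest earlier result is the local batch theorem of [1]. We know of no earlier stability threshold for Algorithm 1 with noisy gradients. Zeiler [2] remarks informally that oscillations can accumulate in the numerator of $\eta_t$, and that the numerator's delay protects against sudden gradients. Our thresholds come from the competition between these two effects.

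Other optimizers behave differently. RMSProp in batch mode stays bounded on smooth strongly convex functions at every learning rate [3], and its dynamics on quadratics above the local bound are studied in [4]. ADAM and RMSProp stay bounded at every learning rate on diagonal quadratics with bounded noise [5]. For SGD, additive noise leaves the threshold unchanged, and in the linearized mini-batch model smaller batches can only lower it [6]. The divergent trajectories found below are a case of the adaptive edge of stability observed in [7].

We borrow several tools. The term $\sum_i\sqrt{v_i}$ in a Lyapunov function appears in [4]. Drift criteria [8] and averaging by a Poisson equation [9] are standard. The example in Theorem IV.6 uses the principle of minimum variance control [10].

### C. Idea

We first describe the mechanism informally. A certain power product $N$ of the two accumulators changes only slowly during a large oscillation of period two. The regularizer $\epsilon$ pushes $N$ up, and every fluctuation of $|g_t|$ around $\sqrt{v_t}$ pulls it down.

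Fresh noise forces this fluctuation to have mean square at least $\sigma^2$, up to a small error. This gives (1). On a parabola, past noise contributes as well, which gives (2). In higher dimension, weakly coupled coordinates can cancel the contribution of past noise. This is why (1) is sharp.

### D. Preliminaries

We call AdaDelta *stable* if, for every initial state,
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}E\|\nabla f(w_t)\|_1<\infty .$$
We use this notion because convergence of $w_t$ cannot be expected with constant $\alpha$ and persistent noise.

Dividing $w,g,u$ by $\epsilon$ and $f,m,v$ by $\epsilon^2$ preserves $\alpha$ and $L$, and replaces $\sigma$ by $\sigma/\epsilon$. **In all lemmas and proofs we therefore take $\epsilon=1$.** With $M=m+1\ge1$ and $V=v+1\ge1$, each coordinate obeys
$$V'=\beta V+\gamma(1+g^2),\qquad u=g\sqrt{M/V'},\qquad M'=\beta M+\gamma(1+u^2).$$
Define
$$N=(M/V^\beta)^{1/\gamma},\qquad q=V/V'\in(0,1/\beta),\qquad e=|g|-\sqrt V.$$
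Direct substitution gives
$$1-q=\frac{\gamma(g^2-V+1)}{V'},\qquad \frac{u^2}M=\frac{g^2}{V'}=1+\frac\beta\gamma(1-q)-\frac1{V'}\le\frac1\gamma.\tag{3}$$
Moreover $\eta^2=q(N/V)^\gamma$ and $M=N^\gamma V^\beta$. Hence for every fixed $\eta_*>0$,
$$\eta\ge\eta_*\quad\Longrightarrow\quad u^2\le C(\eta_*)N.\tag{4}$$

**Lemma II.1.** *Let $\phi(q)=q^\beta(1+\beta-\beta q)$. For all $M,V\ge1$ and $g\in\mathbb R$,*
$$(N'/N)^\gamma=\phi(q)+\gamma q^\beta\Big(\frac1M-\frac qV\Big),\tag{5}$$
$$N'\le N+C-cN\Big(\frac1V+(1-q)^2\Big).\tag{6}$$
*Near $q=1$ we have $\phi(q)=1-\frac12\beta(1+\beta)(1-q)^2+O(|1-q|^3)$.*

## III. Stability Proof

Let $E_t$ denote expectation conditional on the history before $\xi_t$ is drawn. In this section we assume only that, for some $B<\infty$ and all $t,i$,
$$E_t\xi_{t,i}=0,\qquad E_t\xi_{t,i}^2\ge\sigma^2,\qquad E_t\xi_{t,i}^4\le B.\tag{7}$$
The noise may depend on the state, and its coordinates may be correlated. The central estimate concerns one coordinate and does not involve $f$.

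**Lemma III.1.** *Let $0<\ell<\sqrt{1+\Gamma\sigma^2}$. There are $k,C>0$, depending only on $\ell,\beta,\sigma,B$, such that*
$$k\,E[N'^2-N^2]\le E[gu-\ell u^2]+C$$
*for all $M,V\ge1$ and $g=\bar g+\xi$, where $\bar g\in\mathbb R$ is arbitrary and $\xi$ satisfies (7).*

**Theorem III.2.** *Let $f$ be bounded below with $L$-Lipschitz gradient. If (1) and (7) hold, then AdaDelta is stable. More precisely, from every initial state,*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}E\|\nabla f(w_t)\|_1\le Cn,$$
*where $C$ depends only on $\alpha L,\beta,\epsilon,\sigma,B$.*

*Proof.* Choose $\ell<\sqrt{1+\Gamma\sigma^2}$ and $\lambda\in(0,1)$ with $\lambda\ell>\alpha L/2$. Smoothness and Young's inequality for $\xi_iu_i$ give
$$\frac{f(w')-f(w)}\alpha\le\sum_i\Big(-\bar g_iu_i+\frac{\alpha L}2u_i^2\Big)\le\sum_i\big(-g_iu_i+\lambda\ell u_i^2+C\xi_i^2\big).$$
Since $M\ge1$, each coordinate satisfies $gu\ge g^2/\sqrt{V'}$. Therefore
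$$\sqrt{V'}=\frac{\beta V+\gamma+\gamma g^2}{\sqrt{V'}}\le\sqrt{\beta V}+1+gu.$$
With $k$ from Lemma III.1 put
$$W=\frac{f(w)-\inf f}\alpha+\lambda k\sum_iN_i^2+(1-\lambda)\sum_i\sqrt{V_i}\ \ge0.$$
By (3), $M_t$, $N_t$ and $w_t$ are bounded for each fixed $t$, so $W_t$ is integrable. When we add the three estimates, the terms $g_iu_i$ and $u_i^2$ cancel:
$$E_tW_{t+1}\le W_t+Cn-(1-\lambda)(1-\sqrt\beta)\sum_i\sqrt{V_{t,i}}.$$
Sum over $t$ and use $|\bar g_{t,i}|\le E_t|g_{t,i}|\le E_t\sqrt{V_{t+1,i}/\gamma}$. ∎

## IV. Exact Bounds for Quadratic Objectives

Let $f(w)=\frac12w^\top Hw$, where $H$ is symmetric positive definite with nonnegative entries, and put $A=\alpha H$. Throughout this section the $\xi_t$ are i.i.d. and centered, with covariance $\Sigma$ and finite eighth moment. The state $(M,V,\bar g)$ is then a Markov chain with $\bar g'=\bar g-Au$.

We first describe the large oscillations. For $N\in(0,\infty)^n$ define their amplitude $X=X(N)>0$ by
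$$2X=A\big(N^{\gamma/2}X^\beta\big).$$
In the variable $\log X$ this is a fixed point equation for a $\beta$-contraction in the maximum norm. So $X$ exists, is unique, and is homogeneous of degree $1/2$. Set
$$p=(X^2/N)^{\gamma/2},\qquad P=\operatorname{diag}(p),\qquad \Lambda=\beta AP^{-1}-I.$$

Then $AP^{-1}X=2X$. By the Perron–Frobenius theorem, the nonnegative matrix $AP^{-1}$ has spectral radius $2$. It is also self-adjoint and positive definite for the inner product given by $A^{-1}$. Thus the spectrum of $\Lambda$ lies in $(-1,2\beta-1]$, and every $\Lambda(N)$ is a contraction in this one norm. The implicit function theorem shows that $X$ is smooth.

Define matrices $S_k$ and vectors $D,\Phi$ by
$$\frac{1-z^2}{1-\beta z}(I-z\Lambda)^{-1}=\sum_{k\ge0}S_kz^k,\qquad D_i=\sum_{k\ge0}(S_k\Sigma S_k^\top)_{ii},$$
$$\Phi(N)=\frac N{X^2}\big(p^2-1-\Gamma D\big).\tag{8}$$
The field $\Phi$ is smooth and homogeneous of degree zero. It will be the averaged increment of $N$. The deviation from the oscillation is $d_t=(x_t,y_t)$, where
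$$x_t=(-1)^t\bar g_t-X(N_t),\qquad y_t=\sqrt{V_t}-X(N_t).$$
Finally, put $\zeta_t=(-1)^t\xi_t$. A *box cone* is a set
$$\mathcal K=\{N>0:\ r_j^-\le N_j/N_1\le r_j^+\text{ for }j\ge2\},\qquad 0<r_j^-<r_j^+.$$

**Lemma IV.1 (Linearization).** *Let $N$ lie in a fixed box cone, and put $G=\|N\|^{1/2}$ and $r=1+\|d\|+\|\zeta\|$. If $r/G$ is small enough, then $e=x-y+\zeta$ and*
$$\begin{aligned}x'&=\Lambda x+(\Lambda+I)\zeta+O(r^2/G),\\ y'&=\beta y+\gamma(x+\zeta)+O(r^2/G),\\ N'-N&=(N/X^2)(p^2-1-\Gamma e^2)+O(r^3/G).\end{aligned}$$
*For frozen $N$ and without the remainders, the impulse response from $\zeta$ to $e$ is $(S_k)$.*

**Lemma IV.2 (Escape).** *Let $\mathcal K$ be a box cone on which $\Phi_1>0$. Assume that $\Phi_j/N_j-\Phi_1/N_1$ is positive on the face $N_j/N_1=r_j^-$ and negative on the face $N_j/N_1=r_j^+$, for all $j\ge2$.*

*Fix $R$. Consider initial states with $\|d_0\|\le R$ and with each $N_{0,j}/N_{0,1}$ in the middle third of its interval, and put $\tau=N_{0,1}$. With probability tending to one as $\tau\to\infty$, uniformly over these states, the following hold for all $t$:*
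$$N_t\in\mathcal K,\qquad N_{t,1}\ge c(\tau+t),\qquad \|d_t\|+\|\zeta_t\|=O\big((\tau+t)^{1/7}\big),$$
$$N_t=N_0+\sum_{s<t}\Phi(N_s)+O\big((\tau+t)^{13/14}\big).\tag{9}$$

**Lemma IV.3 (Accessibility).** *Suppose the noise has support $\mathbb R^n$. Then from any initial state the chain reaches, with positive probability, any open set that contains a state with $2\le M\le V$.*

We also need one explicit norm. For $\nu\in(-1,1)$,
$$F_\nu(z):=\frac{1-z^2}{(1-\beta z)(1-\nu z)}\qquad\text{satisfies}\qquad\|F_\nu\|^2=\frac2{1-\beta\nu}.\tag{10}$$
Indeed, $(1-\beta\nu)F_\nu=1-b$ with $b(z)=\frac{(z-\beta)(z-\nu)}{(1-\beta z)(1-\nu z)}$. Since $|b|=1$ on the unit circle, $\|1-b\|^2=2-2b(0)=2-2\beta\nu$.

### Diagonal Hessians

For diagonal $H$ the coordinates decouple, so let $f(w)=\frac12\mu w^2$ and $a=\alpha\mu$. Then $p=a/2$, $X^2=p^{2/\gamma}N$ and $\Lambda=2\beta-1$. By (10),
$$D=\frac{2\sigma^2}{\gamma(1+2\beta)},$$
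where $\sigma^2$ is the noise variance. Hence $\Phi=p^{-2/\gamma}\kappa$ is constant. With $\epsilon$ restored,
$$\kappa=\Big(\frac{\alpha^2\mu^2}4-1\Big)\epsilon^2-\frac{4\beta(1+\beta)}{1+2\beta}\,\sigma^2.$$
Inequality (2) says that $\kappa<0$.

By the symmetry $(w,\xi)\mapsto(-w,-\xi)$, we may measure the deviation of an initial state by $d=(|\bar g|-X,\sqrt V-X)$. States far from the oscillation are controlled by
$$U=\max\{N,\ |\bar g|,\ \sqrt V/2\}.$$

**Lemma IV.4.** *There are $T\in\mathbb N$ and $\delta,R>0$ such that $EU_T^2\le U_0^2-\delta U_0$ whenever $\|d_0\|\ge R$. If $\kappa<0$, they can be chosen so that also $EU_T^2\le U_0^2-\delta U_0+C$ for every initial state.*

**Theorem IV.5.** *Consider AdaDelta on $f(w)=\frac12\mu w^2$.*

*(a) If $\kappa<0$, it is stable.*

*(b) If $\kappa>0$, it is not stable. From suitable initial states, with probability arbitrarily close to one,*
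$$\frac{f(w_t)}t\to\frac\kappa{2\mu},\qquad\frac{w_{t+1}}{w_t}\to-1,\qquad\alpha\eta_t\to\frac2\mu.\tag{11}$$

*(c) If $\kappa>0$ and the noise has support $\mathbb R$, then (11) holds almost surely from every initial state.*

*Proof.* (a) Summing the second inequality of Lemma IV.4 bounds the averages of $EU_{jT}$ over $j$. Inequality (15) in the appendix covers the intermediate times, and $|\bar g_t|\le U_t$.

(b) Apply Lemma IV.2 with $\mathcal K=(0,\infty)$. It gives $X(N_t)^2/t\to\kappa$ and $\|d_t\|+|\zeta_t|=o(\sqrt t)$. Together with $f=\bar g^2/(2\mu)$ and $\eta^2=q(N/V)^\gamma$, this is (11). Since $|\bar g_t|\to\infty$ with positive probability, Fatou's lemma excludes stability.

(c) Let $\mathcal E$ be the event (11), which is invariant under time shifts. By Lemma IV.4 and optional stopping, the chain almost surely reaches $\{\|d\|\le R\}$.

By Lemma IV.2 there is $\tau_0$ such that $\mathcal E$ has probability at least $1/2$ from every state of this set with $N\ge\tau_0$. The part of the set with $N\le\tau_0$ is compact. The probability of reaching the open set $\{\|d\|<R,\ N>\tau_0\}$ is lower semicontinuous in the initial state. It is positive by Lemma IV.3, because $p>1$ and states with $d=0$ have $M=V/p^2$. So it is bounded below on the compact part.

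Hence $\mathcal E$ has probability at least some $c>0$ from every state. Lévy's zero–one law shows that this probability is one. ∎

### General Hessians

For $\sigma=0$, Theorem IV.5(b) already shows that (1) is sharp. For $\sigma>0$ the scalar threshold is strictly larger than (1), and we need coupled coordinates.

**Theorem IV.6.** *Let $\sigma>0$ and $\alpha L>2\sqrt{1+2\beta(1-\beta^2)\sigma^2/\epsilon^2}$. There exist a strongly convex quadratic $f$ with $L$-Lipschitz gradient, and i.i.d. centered nondegenerate Gaussian noise with variance $\sigma^2$ in every coordinate, such that from every initial state*
$$\liminf_{t\to\infty}f(w_t)/t>0$$
*with positive probability. In particular, AdaDelta is not stable.*

*Proof.* Choose $a<\alpha L$ with $a/2>\sqrt{1+\Gamma\sigma^2}$, and let $\nu=2\beta-1$.

*Step 1: a cancelling filter.* Let $I_0=(-1,-1+\delta)$ with $\delta>0$ small. The functions $1/(1-\nu'z)$, $\nu'\in I_0$, span a dense subspace of $\mathcal H^2$, since a function orthogonal to all of them vanishes on $I_0$.

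Multiplication by $F_\nu$ is bounded and has dense range. Indeed, its denominator is an invertible multiplier, and a function orthogonal to $(1-z^2)\mathcal H^2$ has 2-periodic coefficients and so is zero.

We can therefore approximate $(1-F_\nu)/z$ by finite sums $F_\nu\sum_jh_j/(1-\nu_jz)$ with $\nu_j\in I_0$ and real $h_j\neq0$. Then
$$\widetilde F=F_\nu\Big(1+\sum_j\frac{h_jz}{1-\nu_jz}\Big)$$
is close to $1$. Fix such a sum with
$$a^2/4>1+\Gamma\sigma^2\|\widetilde F\|^2.\tag{12}$$
Define
$$p_j^*=\Big(1+\frac{2\Gamma\sigma^2}{1-\beta\nu_j}\Big)^{1/2}>1,\qquad a_j=\frac{(1+\nu_j)p_j^*}\beta,\qquad b_j=\frac{|h_j|p_j^*}\beta,\qquad s_j=\operatorname{sign}h_j.$$
We take $\delta$ so small from the outset that all $a_j<1$.

*Step 2: the objective.* Let $J$ be a large integer. Take one main coordinate, numbered $1$, and $J$ auxiliary coordinates for each term of the sum. From now on $j\ge2$ runs over the auxiliary coordinates, each of which carries the parameters of its term. Put
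$$A_{11}=a,\qquad A_{jj}=a_j,\qquad A_{1j}=A_{j1}=b_j/J,$$
with all other entries zero. The off-diagonal part has spectral norm $O(J^{-1/2})$. So for large $J$ the matrix $H=A/\alpha$ is positive definite with norm at most $L$. For the moment let $\Sigma=\sigma^2ss^\top$, where $s_1=1$.

*Step 3: the cone.* The equation $AP^{-1}X=2X$ implies $2p_j>a_j$ and
$$\frac{X_j}{p_j}=\frac{b_j}{J(2p_j-a_j)}\frac{X_1}{p_1},\qquad 2p_1=a+\frac1{J^2}\sum_{j\ge2}\frac{b_j^2}{2p_j-a_j}.\tag{13}$$
Since $N=X^2p^{-2/\gamma}$, it follows that
$$J^2\frac{N_j}{N_1}=\Big(\frac{p_1}{p_j}\Big)^{2\beta/\gamma}\frac{b_j^2}{(2p_j-a_j)^2}=:R_j(p_1,p_j).$$
The function $R_j$ increases in $p_1$ and decreases in $p_j$. For small $\theta>0$ with all $p_j^*-\theta>1$, let $\mathcal K$ be the box cone
$$R_j(a/2,\,p_j^*+\theta)\le J^2N_j/N_1\le R_j(a/2,\,p_j^*-\theta).$$

On $\mathcal K$, the inequality $p_1\ge a/2$ forces $p_j\ge p_j^*-\theta$. Then (13) gives
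$$p_1=a/2+O(1/J),\qquad |p_j-p_j^*|\le\theta+O(1/J),\qquad X_j/X_1=O(1/J).$$
Up to $O(1/J)$, we have $p_j=p_j^*+\theta$ on the lower face of coordinate $j$ and $p_j=p_j^*-\theta$ on its upper face.

*Step 4: the drift.* In the row-sum norm, $\Lambda$ is within $O(1/J)$ of the triangular matrix $\Lambda^0$ with entries
$$\Lambda^0_{11}=\nu,\qquad\Lambda^0_{1j}=\frac{\beta b_j}{Jp_j},\qquad\Lambda^0_{jj}=\frac{\beta a_j}{p_j}-1,$$
and zeros elsewhere. On $|z|=1$, the matrix $(I-z\Lambda^0)^{-1}$ is bounded in this norm, uniformly in $J$ and on $\mathcal K$. Replacing $\Lambda$ by $\Lambda^0$ therefore changes each $D_i$ by $O(1/J)$. Solving the triangular system and using (10) gives
$$D_1=\sigma^2\|\widetilde F\|^2+O(\theta+1/J),\qquad D_j=\frac{2\sigma^2}{1+\beta-\beta^2a_j/p_j}+O(1/J).$$
By (12), $\Phi_1>0$ on $\mathcal K$ once $\theta$ is small and $J$ is large. Fix such a $\theta$.

The function
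$$p\mapsto p^2-1-\frac{2\Gamma\sigma^2}{1+\beta-\beta^2a_j/p}$$
is strictly increasing for $p\ge1$ and vanishes at $p_j^*$. For large $J$ we thus have $\Phi_j<0$ on the upper face. On the lower face $\Phi_j/N_j\ge cJ^2/X_1^2$, whereas $\Phi_1/N_1\le C/X_1^2$. So the hypotheses of Lemma IV.2 hold for some $J$, which we now fix.

*Step 5: nondegenerate noise.* These hypotheses are strict inequalities on the compact set $\mathcal K\cap\{N_1=1\}$. They persist for
$$\Sigma=\sigma^2\big((1-\delta')ss^\top+\delta'I\big)$$
with $\delta'>0$ small. Take Gaussian noise with this covariance.

All $p_i$ exceed $1$ on $\mathcal K$, so states with $d=0$ and large $N\in\mathcal K$ satisfy $2\le M\le V$. By Lemma IV.3 the chain reaches, with positive probability, a state from which the conclusion of Lemma IV.2 has probability at least $1/2$. On that event $\|\bar g_t\|\ge c\sqrt t$ for all large $t$. ∎

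## V. Numerical Examples

The following values are evaluations of (1) and (2), not simulations. We use Zeiler's parameters $\alpha=1$, $\beta=0.95$ and $\epsilon^2=10^{-6}$.

**Table I. Critical curvature for AdaDelta**

| Noise level $\sigma$ | All smooth objectives, (1) | Diagonal Hessians, (2) |
|---|---|---|
| $0$ | $2$ | $2$ |
| $0.001$ | $2.18$ | $3.77$ |
| $0.01$ | $8.84$ | $32.0$ |
| $0.1$ | $86.1$ | $320$ |

The parabola of curvature $2.1$ from [1] has $\kappa=0.1025\,\epsilon^2>0$ in batch mode. Noise of size $\sigma=0.21\,\epsilon$ already makes AdaDelta stable on it.

Now let the individual losses be $\frac\mu2(w-c_i)^2$, and let a single sampled gradient have variance $\sigma_1^2$. Batches of size $b$, drawn with replacement, have $\sigma^2=\sigma_1^2/b$. If $\alpha\mu>2$, Theorem IV.5 gives the critical batch size
$$b_*=\frac{4\beta(1+\beta)}{1+2\beta}\cdot\frac{\sigma_1^2}{\epsilon^2(\alpha^2\mu^2/4-1)}.$$
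AdaDelta is stable for $b<b_*$ and unstable for $b>b_*$. For $\mu=20$ and $\sigma_1=0.1$ we get $b_*\approx258$, so batch size $128$ is stable and batch size $512$ is not.

## VI. Conclusion and Discussion

The absence of $\epsilon$ and $\beta$ from the AdaDelta bound is special to exact gradients. With noise, the sharp bound is (1) in general and (2) for diagonal Hessians. For $\sigma\gg\epsilon$ the admissible curvature is proportional to $\sigma/(\alpha\epsilon)$. Thus AdaDelta is stabilized by *decreasing* $\epsilon$, while the local bounds of [1] for ADAM and RMSProp improve when $\epsilon$ is increased.

Theorem III.2 bounds the average gradient but does not show that it is small. It needs a lower bound on the noise variance, so it gives no improvement for interpolating models whose noise vanishes at the minimum. We have not treated equality in (1) or (2), nor cyclic sampling, which violates (7).

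## Appendix: Proofs of the Lemmas

### Proof of Lemma II.1

Inserting $\gamma g^2=V'-\beta V-\gamma$ into the update of $M$ gives
$$M'=M(1+\beta-\beta q)+\gamma(1-M/V').$$
Multiplication by $q^\beta/M$ yields (5).

We have $\phi(1)=1$ and $d\phi/dq=\beta(1+\beta)q^{\beta-1}(1-q)$. This gives the expansion of $\phi$, and also $\phi(q)\le1-c(1-q)^2$ on $(0,1/\beta)$. Treating $q\ge1/2$ and $q<1/2$ separately, we obtain
$$(N'/N)^\gamma\le1+C/M-c/V-c(1-q)^2.$$
In particular $N'\le CN$, which proves (6) for $N\le1$.

By Young's inequality, $1/M=N^{-\gamma}V^{-\beta}\le\delta/V+C_\delta/N$ for any $\delta>0$. After changing the constants we may thus replace $C/M$ by $C/N$. For $N\ge1$, inequality (6) now follows from
$$(1+h_+-h_-)^{1/\gamma}\le1+C'h_+-h_-,$$
which holds for $0\le h_+\le C$ and $0\le h_-\le1+h_+$. ∎

### Proof of Lemma III.1

Fix $\ell<\ell_1<\ell_2<\sqrt{1+\Gamma\sigma^2}$.

*Noise forces fluctuations.* Let $h>0$, $R=9h^2$ and $V\ge R$. By symmetry assume $\bar g\ge0$, and put $b=\bar g-\sqrt V$.

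If $|b|>2h$, then $|e|\ge h$ on $\{|\xi|\le h\}$, so $E\min(e^2,R)\ge h^2-B/h^2$. If $|b|\le2h$, then $e=b+\xi$ and $e^2\le R$ on that event, so
$$E\min(e^2,R)\ge E\big[(\xi^2+2b\xi)1_{|\xi|\le h}\big]\ge\sigma^2-5B/h^2.$$
We can therefore fix $h$ such that the bounded variable
$$Z=\ell_2^2-1-\Gamma\min(e^2,R)$$
satisfies $EZ\le0$ whenever $V\ge R$.

*Choice of $k$.* Put $\rho^2=V/M$, so that $N^2/V=M\rho^{-2-4\beta/\gamma}$. The function $2k\rho^{-2-4\beta/\gamma}(\rho+\ell_1)$ decreases in $\rho$. Choose $k$ so that it equals $\ell/\ell_1$ at $\rho=\ell_1$. Multiplying by $M(\rho-\ell_1)$ gives, for all $\rho>0$,
$$2k\frac{N^2}V(\rho^2-\ell_1^2)\le M\Big(\frac\ell{\ell_1}\rho-\ell\Big).\tag{14}$$

We will choose a small $\theta>0$ and then $K\ge\max(R,1/\theta)$. Put $\omega=2kN^2/V$ if $M,V\ge K$, and $\omega=0$ otherwise. Since $\omega$ does not depend on $\xi$, we have $E[\omega Z]\le0$. So it suffices to prove, for every $g$,
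$$k(N'^2-N^2)\le gu-\ell u^2+\omega Z+C.\tag{$*$}$$

*Case 1: $M,V\ge K$ and $|1-q|\le\theta$.* Let $\delta>0$ denote a bound that depends only on $\theta,R,\beta$ and tends to zero with $\theta$. By (3),
$$u^2\le(1+\delta)M,\qquad gu=u^2\rho/\sqrt q\ge(1-\delta)M\rho,$$
$$\sqrt V(1-q)=2\gamma e(1+O(\theta))+O(\sqrt\theta).$$
Raising (5) to the power $2/\gamma$ and expanding $\phi$ therefore gives
$$k(N'^2-N^2)\le\omega\big[(1+\delta)\rho^2-1-\Gamma\min(e^2,R)+\delta\big].$$
Fix $\theta$ so small that $(1+\delta)\ell_1^2+\delta\le\ell_2^2$ and $(1+\delta)\ell/\ell_1\le1-\delta$. The bracket is then at most $(1+\delta)(\rho^2-\ell_1^2)+Z$. By (14),
$$k(N'^2-N^2)\le(1-\delta)M\rho-(1+\delta)\ell M+\omega Z\le gu-\ell u^2+\omega Z.$$

*Case 2: all other values.* The term $\ell u^2-gu$ is positive only if $\eta>1/\ell$, so it is at most $CN$ by (4). Together with (6) and $N\le N+N'\le2N+C$, this gives
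$$k(N'^2-N^2)+\ell u^2-gu-\omega Z\le C(N+1)-cN^2\Big(\frac1V+(1-q)^2\Big)+C\omega,$$
with constants independent of $K$.

- If $M<K$, then $\omega=0$ and $N\le K^{1/\gamma}$.
- If $V<K$, then $\omega=0$ and the negative term is at most $-cN^2/K$.
- Otherwise $|1-q|>\theta$ and $\omega\le2kN^2/K$. For large $K$, half of the negative term absorbs $C\omega$.

In each case the right side is bounded above. This proves $(*)$. ∎

### Proof of Lemma IV.1

On a box cone every $X_i$ is comparable to $G$. For small $r/G$ we thus have $(-1)^tg=X+x+\zeta>0$, so $e=x-y+\zeta$. Taylor expansion gives
$$\sqrt{V'}=X+\beta y+\gamma(x+\zeta)+O(r^2/G),$$
$$(-1)^tu=\frac{(X+x+\zeta)\,N^{\gamma/2}(X+y)^\beta}{\sqrt{V'}}=\frac{X+\beta(x+\zeta)}p+O(r^2/G).$$
From $\bar g'=\bar g-Au$ and $AP^{-1}X=2X$ we get
$$(-1)^{t+1}\bar g'=X+\Lambda x+(\Lambda+I)\zeta+O(r^2/G).$$
Next,
$$1-q=\frac{2\gamma e}X+O(r^2/G^2),\qquad \frac1M-\frac qV=\frac{p^2-1}{X^2}+O(r/G^3).$$
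Inserting these into (5) yields the formula for $N'-N$.

In particular $N'-N=O(r^2)$, and homogeneity gives $X(N')-X(N)=O(r^2/G)$. The formulas for $x'$ and $y'$ follow.

In the linear recursion, the transfer function from $\zeta$ to $x+\zeta$ is $(1+z)(I-z\Lambda)^{-1}$. The one from $x+\zeta$ to $e$ is $(1-z)/(1-\beta z)$. Their product is $\sum_kS_kz^k$. ∎

### Proof of Lemma IV.2

*One step.* Freeze $N$ and consider the linear recursion of Lemma IV.1. Let $Q_i(N,d)$ be the sum of all $e_{t,i}^2$, $t\ge0$, along its noiseless solution started at $d$. This is a quadratic form in $d$, smooth and homogeneous of degree zero in $N$.

Let $d^+$ be the linear update of $d$ with noise $\zeta$, and let $e=x-y+\zeta$. By the definitions of $Q$ and $D$, the variable
$$\chi=e^2+Q(N,d^+)-Q(N,d)-D(N)$$
has conditional mean zero. Its terms of second order in $d$ cancel, so its conditional variance is $O(1+\|d\|^2)$.

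Put $\widehat Q=\Gamma NX^{-2}Q$ and $\widehat\chi=\Gamma NX^{-2}\chi$. Under the assumptions of Lemma IV.1 we have $\widehat Q(N,d^+)=\widehat Q(N',d')+O(r^3/G)$. Hence
$$N'-N=\Phi(N)+\widehat Q(N',d')-\widehat Q(N,d)-\widehat\chi+O(r^3/G).$$

*A good event.* Let $c_1=\frac12\min(1,\min_{\mathcal K}\Phi_1)$, and let $C_1$ be a large constant. Let $\vartheta$ be the first time at which one of
$$N_t\in\mathcal K,\qquad N_{t,1}\ge c_1(\tau+t),\qquad\|d_t\|\le C_1(\tau+t)^{1/7}$$
fails. Consider the event that, for all $t$,
$$\|\zeta_t\|\le(\tau+t)^{1/7},\qquad\Big\|\sum_{s<\min(t,\vartheta)}\widehat\chi_s\Big\|\le(\tau+t)^{13/14}.$$
By the eighth moment, the first condition fails with probability $O(\tau^{-1/7})$.

For the second we use the Hájek–Rényi–Chow inequality [11]. It states that a square integrable martingale with $Y_0=0$ satisfies
$$\Pr\big(|Y_t|\ge b_t\text{ for some }t\ge1\big)\le\sum_{t\ge1}E(Y_t-Y_{t-1})^2/b_t^2$$
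for every positive nondecreasing sequence $(b_t)$. Here the sum is $O\big(\sum_t(\tau+t)^{2/7-13/7}\big)$, which tends to zero as $\tau\to\infty$. So the event has probability tending to one. We show that $\vartheta=\infty$ on it if $\tau$ is large.

*No exit.* For $t<\vartheta$, Lemma IV.1 applies, and the remainders in $x'$ and $y'$ have norm at most $1$. The matrices $\Lambda(N)$, $N\in\mathcal K$, contract one norm uniformly. Solving first for $x$ and then for $y$ gives
$$\|d_t\|\le C\big(R+(\tau+t)^{1/7}\big)\qquad(t\le\vartheta),$$
with $C$ independent of $C_1$. For large $C_1$ the third condition therefore cannot fail at $\vartheta$.

Since $r^3/G=O((\tau+t)^{-1/14})$, summing the one-step formula proves (9) for $t\le\vartheta$. By the choice of $c_1$, the second condition cannot fail either.

Finally, let $\psi$ be one of the linear forms $N_j-r_j^-N_1$ or $r_j^+N_1-N_j$. By hypothesis $\psi(\Phi)>0$ on the face $\psi=0$. By compactness there is $\delta>0$ such that $\psi(\Phi(N))\ge\delta$ whenever $N\in\mathcal K$ and $\psi(N)\le\delta N_1$. We may also assume $\psi(N_0)>\delta N_{0,1}$.

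Suppose $\vartheta<\infty$, and let $s<\vartheta$ be the last time with $\psi(N_s)>\delta N_{s,1}$. Then (9) gives
$$\psi(N_\vartheta)\ge\delta c_1(\tau+s)+\delta(\vartheta-s-1)-O\big((\tau+\vartheta)^{13/14}\big)>0.$$
So the first condition also holds at $\vartheta$, a contradiction. ∎

### Proof of Lemma IV.3

By full support and continuity, it suffices to steer the state arbitrarily close to the target by a finite sequence of freely chosen gradients. This can be done coordinatewise. Let $(M_*,V_*)$ be the target accumulators.

A constant gradient $g$ drives $(M,V)$ to $(1+g^2,1+g^2)$. From $(K,K)$ with $1\le K\le V_*$, one step with $\gamma g^2=V_*-\beta K-\gamma$ gives $V'=V_*$. The resulting $M'$ is continuous in $K$, is below $2$ for $K=1$, and equals $V_*$ for $K=V_*$. So it equals $M_*$ for some $K$. Hence a finite gradient sequence leads from $(1,1)$ arbitrarily close to $(M_*,V_*)$. It displaces $w$ by an amount that does not depend on $w$.

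It remains to bring $(M,V)$ near $(1,1)$ with $w$ near a prescribed point. Zero gradients achieve the first without moving $w$. From $(1,1)$, applying the gradient $h/k$ for $k$ steps moves $w$ by $-\alpha h+o(1)$ and leaves $(M,V)=(1,1)+o(1)$ as $k\to\infty$. Each phase can be given the same length in all coordinates. ∎

### Proof of Lemma IV.4

We first show that
$$U'\le U+C+2|\xi|.\tag{15}$$
For $N'$ this follows from (6), and for $\sqrt{V'}/2$ from $\sqrt{V'}\le\max(\sqrt V,1+|g|)$. Further, $\bar g'=(1-a\eta)g-\xi$. If $a\eta\le2$, then $|\bar g'|\le|\bar g|+2|\xi|$. Otherwise (4) gives $|(1-a\eta)g|\le a|u|\le C\sqrt N\le N+C'$.

Fix $T\ge2$ and consider a sequence of initial states with $U_0\to\infty$, all driven by the same noise. Put $\Delta=U_T-U_0$. After passing to a subsequence and using symmetry, we have $\bar g_0\ge0$, and either $\|d_0\|\to\infty$ or $d_0$ converges. The following limits are taken for a fixed noise realization.

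*Case 1: $\|d_0\|\to\infty$.* We claim that $\limsup\Delta\le-a/5$, and treat the three terms of $U_T$ in turn.

By (15), $U_t\le U_0+O(1)$ for $t\le T$. Thus $V_{t+1}\le(4\beta+\gamma+o(1))U_0^2$. As $4\beta+\gamma<4$, we get $\sqrt{V_T}/2-U_0\to-\infty$.

Next, $u_t^2\le N_t^\gamma V_t^\beta/\gamma=o(U_0^2)$. If $|\bar g_t|\ge U_0/2$, then $u_t$ has the sign of $\bar g_t$ and $|u_t|\ge|g_t|/\sqrt{V_{t+1}}\ge1/5$. So $|\bar g_{t+1}|\le|\bar g_t|-a/5$. Otherwise $|\bar g_{t+1}|\le2U_0/3$. By induction, $|\bar g_T|\le U_0-a/5$ for large $U_0$.

It remains to show that $N_T-U_0\to-\infty$. If this fails, then (6) gives $N_t=U_0+O(1)$ for all $t\le T$ along a subsequence. Put $h=U_0^{-1/2}$. For $t=0,1$, inequality (6) now forces $1/V_t=O(h^2)$ and $q_t=1+O(h)$. By (3), both $|g_0|$ and $|g_1|$ equal $\sqrt{V_0}(1+O(h))$. Since $g_1=(1-a\eta_0)g_0+O(1)$, we obtain
$$|1-a\eta_0|=1+O(h).$$
On the other hand, $V_0\le4U_0^2$ gives $\eta_0=\sqrt{q_0}(N_0/V_0)^{\gamma/2}\ge ch^\gamma$, which is not $O(h)$. Therefore $a\eta_0=2+O(h)$. This means $\sqrt{V_0}=X(N_0)(1+O(h))$, so $d_0=O(1)$, a contradiction.

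*Case 2: $d_0$ converges.* Then $N_0\to\infty$. By Lemma IV.1, eventually $U_t=N_t$ for $t\le T$, and
$$\Delta\to p^{-2/\gamma}\sum_{t<T}(p^2-1-\Gamma e_t^2),$$
where $e_t$ is a deterministic number plus $\sum_{k\le t}S_k\zeta_{t-k}$. Hence $Ee_t^2\ge\sigma^2\sum_{k\le t}S_k^2$. The $S_k$ decay geometrically, so the limit has expectation at most $p^{-2/\gamma}(T\kappa+C)$, with $C$ independent of $T$ and of the sequence. If $\kappa<0$, fix $T$ so that this bound is negative.

*Conclusion.* We have
$$\frac{U_T^2-U_0^2}{U_0}=\Delta\Big(2+\frac\Delta{U_0}\Big).$$
This is at most $\Delta$ when $\Delta\le0$. By (15) and $U_0\ge1/2$, it is bounded above by one integrable variable. By Fatou's lemma, the upper limit of its expectation is below a fixed negative constant in Case 1. If $\kappa<0$, the same holds in Case 2.

Since $\|d_0\|\to\infty$ implies $U_0\to\infty$, the first assertion follows. For $\kappa<0$ we obtain the drift inequality for all large $U_0$, and (15) supplies the constant $C$ on the remaining states. ∎
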